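\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,fullpage}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\t{{\scriptscriptstyle\top}}
\newcommand\veps{\varepsilon}
\newcommand\tl{\tilde}
\newcommand\wh{\widehat}
\newcommand\tr{\operatorname{tr}}
\newcommand\diag{\operatorname{diag}}
\newcommand\var{\operatorname{var}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Sharp analysis of product-norm sampling for matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how many columns the sampling scheme of~\cite{DKM06}
needs in order to approximate $AB^\t$ within $\veps\|A\|\|B\|$ in spectral
norm.
If the stable ranks of $A$ and $B$ are $\ell \leq k$, the worst-case answer is
$(1+o(1))\,k(1+\sqrt{\ell})/(2\veps^2)$ as $k \to \infty$, with no logarithmic
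factor.
This improves the previous bound of order $k\ell/\veps^2$, and it disproves the
bounds of order $\sqrt{k\ell}/\veps^2$ (up to logarithms) stated in earlier
work.
Those bounds become true after a suitable rotation of the inputs.
\end{abstract}

\section{Introduction}

Suppose $A \in \R^{d_A \times m}$ has columns $a_1,\dotsc,a_m$ and
$B \in \R^{d_B \times m}$ has columns $b_1,\dotsc,b_m$, so that
$AB^\t = \sum_i a_i b_i^\t$.
The classical Monte Carlo estimator of this sum~\cite{DKM06} draws indices
$i_1,\dotsc,i_n$ independently, with probabilities proportional to the norms of
the terms:
\[
p_i := \frac{\|a_i\|\|b_i\|}{Z} , \qquad
Z := \sum_{i=1}^m \|a_i\|\|b_i\| , \qquad
\wh{AB^\t} := \frac1n \sum_{j=1}^n \frac{a_{i_j} b_{i_j}^\t}{p_{i_j}} .
\]
(We assume $Z>0$.)
We call this \emph{product-norm sampling}.
It takes $O((d_A+d_B)m + d_A d_B n)$ operations, and its probabilities minimize
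the mean squared error in the Frobenius norm $\|\cdot\|_F$.

For the spectral norm $\|\cdot\|$, Hsu, Kakade, and Zhang~\cite{HKZ12b} reported
an error in their earlier analysis of this scheme.
They analyzed instead a scheme that first multiplies $A$ and $B$ by a random
orthogonal matrix.
We ask whether the change of scheme was necessary: how large must $n$ be for
product-norm sampling to achieve
$\|\wh{AB^\t} - AB^\t\| \leq \veps\|A\|\|B\|$?

Write $k_A := \|A\|_F^2/\|A\|^2$ and $k_B := \|B\|_F^2/\|B\|^2$ for the stable
ranks, and set
\[
k := \max\{k_A,k_B\} , \qquad \ell := \min\{k_A,k_B\} , \qquad
z := \sqrt{k\ell} , \qquad v := \frac{k(1+\sqrt{\ell})}{2} .
\]
Theorem~\ref{thm:main} shows that for $\veps \in (0,1]$ and failure probability
$\delta$, one can take
\begin{equation} \label{eq:n}
n = O\biggl( \frac{k\sqrt{\ell} + \sqrt{k\ell}\,\log(1/\delta)}{\veps^2} \biggr) ,
\end{equation}
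and Theorem~\ref{thm:lower} shows that both terms are needed.
For fixed $\delta$, the two theorems also agree on the leading constant.
The worst-case sample size is $(1+o(1))\,v/\veps^2$ as $k \to \infty$, uniformly
in $\ell$ and $\veps$.
For equal stable ranks, this is asymptotic to $k^{3/2}/(2\veps^2)$.

Two further results explain this rate.
By Theorem~\ref{thm:any}, any algorithm that knows only the norms of the terms
$a_ib_i^\t$ in advance must read $\Omega(k\sqrt{\ell}/\veps^2)$ columns, even if
it is adaptive and its output is arbitrary.
By Theorem~\ref{thm:rotation}, every pair $(A,B)$ has a rotation after which
product-norm sampling needs only $O(z\log(2z/\delta)/\veps^2)$ columns.

Sample sizes of order $z/\veps^2$, up to logarithms, were asserted for
product-norm sampling without any rotation in \cite[Theorem~3.2(ii) and
Remark~2]{MZ11} and \cite[Example~4]{HKZ12a} (numbering refers to the arXiv
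versions).
Theorem~\ref{thm:lower} shows that these assertions are false, so their proofs
cannot be repaired.
The best valid bound we know of is $O(k\ell/\veps^2)$ for constant $\delta$,
which follows from the Frobenius norm analysis in~\cite{DKM06}.
Hsu~\cite{Hsu14} remarked that the scheme seems to require order
$k\ell\log(k\ell)/\veps^2$ samples.
Other schemes achieve $k/\veps^2$ up to logarithms: a random rotation followed by
uniform sampling~\cite{Sar06,HKZ12b,CNW16}, and sampling proportionally to
$\|a_i\|^2/\|A\|_F^2 + \|b_i\|^2/\|B\|_F^2$~\cite{Hsu14}.
Our results show that their worst-case advantage over product-norm sampling is
real, and that it is a factor of $\sqrt{\ell}$ up to logarithms.

\section{Analysis}

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants, and
$[m] := \{1,\dotsc,m\}$.

\begin{theorem} \label{thm:main}
There is an absolute constant $c$ such that the following holds for all
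$n \geq v$ and $\delta \in (0,1)$.
With probability at least $1-\delta$,
\[
\|\wh{AB^\t} - AB^\t\| \leq \|A\|\|B\| \Biggl(
\bigl(1 + c\,k^{-1/9}\bigr) \sqrt{\frac{v}{n}}
+ c\sqrt{\frac{z\ln(1/\delta)}{n}} + \frac{c\,z\ln(1/\delta)}{n} \Biggr) .
\]
\end{theorem}

The proof uses three lemmas.
Lemma~\ref{lem:variance} bounds the second moments of a single sample.
Lemma~\ref{lem:product} is a fourth moment estimate, which is how we avoid the
logarithm in the matrix Bernstein inequality.
Lemma~\ref{lem:mean} combines the two to bound the expected error with the sharp
constant.

In this section, we rescale so that $\|A\|=\|B\|=1$, and we discard the indices
with $p_i=0$.
After this, $\|A\|,\|B\| \leq 1$, $\|A\|_F^2 \leq k_A$, and $\|B\|_F^2 \leq k_B$.
By the triangle inequality, Cauchy--Schwarz, and the definitions,
\begin{equation} \label{eq:basic}
\|AB^\t\| \leq Z \leq z \leq k \leq v
\qquad\text{and}\qquad z\sqrt{k} \leq 2v .
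\end{equation}
Let $i$ be a random index with distribution $p$.
For a random matrix $U = U(i)$, put
\[
U_0 := U - \E[U] \qquad\text{and}\qquad
\bar{U} := \frac1n \sum_{j=1}^n U_0(i_j) .
\]
The error $\|\wh{AB^\t} - AB^\t\|$ equals $\|\bar{X}\|$, where
\[
X := \frac1{p_i} \begin{bmatrix} 0 & a_i b_i^\t \\ b_i a_i^\t & 0 \end{bmatrix} .
\]
We have $\|X\| = Z$ and $\tr(X^2) = 2Z^2$.
With $r_i := \|b_i\|/\|a_i\|$, we also have
\begin{equation} \label{eq:second}
\E[X^2] = Z \begin{bmatrix} W_A & 0 \\ 0 & W_B \end{bmatrix} , \qquad
W_A := \sum_i r_i\, a_i a_i^\t , \qquad
W_B := \sum_i r_i^{-1}\, b_i b_i^\t .
\end{equation}

We use the following form of the matrix Bernstein
inequality~\cite[Theorem~4]{HKZ12a}, which is not affected by the error mentioned
above.
If $U$ is symmetric, $\|U_0\| \leq b$, $\|\E[U^2]\| \leq \sigma^2$, and
$\tr(\E[U^2]) \leq \sigma^2 d$, then for all $t>0$,
\begin{equation} \label{eq:bernstein}
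\Pr\biggl[ \|\bar{U}\| > \sqrt{\frac{2\sigma^2 t}{n}} + \frac{bt}{3n} \biggr]
\leq 2d \cdot \frac{t}{e^t-t-1} .
\end{equation}

\begin{lemma} \label{lem:variance}
For all unit vectors $x \in \R^{d_A}$ and $y \in \R^{d_B}$,
\[
\|\E[X^2]\| \leq v , \qquad
\|\E[X^2]\|_F \leq z\sqrt{2k} \leq 3v , \qquad
\E\bigl[ (x^\t a_i b_i^\t y / p_i)^2 \bigr] \leq z .
\]
\end{lemma}
\begin{proof}
Define vectors $f,g,h$ by
\[
f_i := \|b_i\| , \qquad g_i := \|a_i\| , \qquad
h_i := (x^\t a_i)^2/\|a_i\| \leq |x^\t a_i| .
\]
Then $\|f\|^2 \leq k_B$, $\|g\|^2 \leq k_A$, $\|h\| \leq \|A^\t x\| \leq 1$, and
$g^\t h = \|A^\t x\|^2 \leq 1$.
The largest eigenvalue of $gh^\t + hg^\t$ is $g^\t h + \|g\|\|h\|$ (this is
Buzano's inequality), so
\[
Z \cdot x^\t W_A x = (f^\t g)(f^\t h)
\leq \|f\|^2 \cdot \frac{g^\t h + \|g\|\|h\|}{2}
\leq \frac{k_B(1+\sqrt{k_A})}{2} \leq v .
\]
The same argument applies to $W_B$, which proves the first bound.

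Next, $W_A = (A\diag(r))A^\t$, so
$\|W_A\|_F \leq \|A\diag(r)\|_F = \|B\|_F \leq \sqrt{k}$.
Likewise $\|W_B\|_F \leq \sqrt{k}$, and the second bound follows
from~\eqref{eq:basic} and~\eqref{eq:second}.

Finally, the expectation in the third bound is
\[
Z \sum_i \frac{(x^\t a_i)^2 (y^\t b_i)^2}{\|a_i\|\|b_i\|}
\leq Z \sum_i |x^\t a_i|\,|y^\t b_i|
\leq Z \|A^\t x\| \|B^\t y\| \leq z . \qedhere
\]
\end{proof}

The incorrect step in~\cite{HKZ12a} was the claim $\|\E[X^2]\| \leq Z$.
The first bound in Lemma~\ref{lem:variance} replaces it, and is attained by the
example in Theorem~\ref{thm:lower}(i).

\begin{lemma} \label{lem:product}
For square random matrices $U = U(i)$ and $V = V(i)$ of the same size,
\[
\E\Bigl\| \bar{U}\bar{V} - \frac1n \E[U_0V_0] \Bigr\|_F^2
\leq \frac{\E\|U_0V_0\|_F^2}{n^3}
+ \frac{2\tr\bigl( \E[U^\t U]\,\E[VV^\t] \bigr)}{n^2} .
\]
\end{lemma}
\begin{proof}
Write $U_j := U_0(i_j)$ and $V_j := V_0(i_j)$ for $j \in [n]$.
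Then
\[
n^2\bar{U}\bar{V} - n\E[U_0V_0]
= \sum_j \bigl( U_jV_j - \E[U_0V_0] \bigr)
+ \sum_{j<j'} \bigl( U_jV_{j'} + U_{j'}V_j \bigr) .
\]
Each summand vanishes when averaged over any one of the samples on which it
depends.
Distinct summands depend on distinct sets of samples, so their Frobenius inner
product has mean zero.
A summand in the first sum has mean squared norm at most $\E\|U_0V_0\|_F^2$.
A summand in the second has mean squared norm at most
\[
4\,\E\|U_1V_2\|_F^2 = 4\tr\bigl( \E[U_0^\t U_0]\,\E[V_0V_0^\t] \bigr)
\leq 4\tr\bigl( \E[U^\t U]\,\E[VV^\t] \bigr) ,
\]
because centering decreases both second moments in the positive semidefinite
order $\preceq$.
Adding these bounds and dividing by $n^4$ gives the lemma.
\end{proof}

Taking $U=V=X$ already gives $\E[\tr(\bar{X}^4)] = O(v^2/n^2)$ for $n \geq \ell$.
Thus the error is $O(\sqrt{v/n})$ even in the Schatten $4$-norm.
To obtain the sharp constant, we treat separately the indices at which $\|a_i\|$
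and $\|b_i\|$ are very different.

\begin{lemma} \label{lem:mean}
If $n \geq v$, then $\E\|\bar{X}\| \leq (1 + O(k^{-1/9}))\sqrt{v/n}$.
\end{lemma}
\begin{proof}
Let $\tau := k^{1/4}$.
Call $i$ \emph{unbalanced} if $r_i > \tau$ or $r_i < 1/\tau$.
Decompose $X = Y + Y^\t + R$, where
\[
Y := \frac1{p_i} \begin{bmatrix}
0 & \mathbf{1}\{r_i > \tau\}\, a_i b_i^\t \\
\mathbf{1}\{r_i < 1/\tau\}\, b_i a_i^\t & 0 \end{bmatrix} ,
\qquad R := \mathbf{1}\{1/\tau \leq r_i \leq \tau\}\, X .
\]
So for an unbalanced index, $Y$ is the outer product with the shorter column on
the left.
Let $D$ be the block diagonal matrix with blocks $AA^\t$ and $BB^\t$.
It satisfies $\|D\| \leq 1$ and $\|D\|_F \leq \sqrt{2k}$.
The computation behind~\eqref{eq:second} gives
\[
\E[YY^\t] \preceq \E[X^2] , \qquad
\E[Y^\t Y] \preceq \frac{Z}{\tau} D , \qquad
\E[R^2] \preceq Z\tau D .
\]
Hence, by Lemma~\ref{lem:variance} and~\eqref{eq:basic},
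\[
\|\E[YY^\t]\| \leq v , \qquad \|\E[YY^\t]\|_F \leq 3v , \qquad
\|\E[Y^\t Y]\|_F \leq \frac{3v}{\tau} , \qquad \|\E[R^2]\| \leq z\tau .
\]

We first bound $\bar{Y} + \bar{Y}^\t$.
Each off-diagonal block of $\E[Y]$ is a partial sum of $AB^\t$ or of $BA^\t$, so
$\|\E[Y]\| \leq 1$.
Since $Y^2=0$, it follows that $\|\E[Y_0^2]\| = \|\E[Y]^2\| \leq 1$.
Also, $\|Y_0\|_F \leq 2z$.
Applying Lemma~\ref{lem:product} to the pairs $(Y,Y^\t)$ and $(Y,Y)$ gives
\[
\E\|\bar{Y}\|^2 = \E\|\bar{Y}\bar{Y}^\t\|
\leq \frac{v}{n} + \frac{4z^2}{n^{3/2}} + \frac{5v}{\tau n} ,
\qquad
\E\|\bar{Y}^2\| \leq \frac1n + \frac{4z^2}{n^{3/2}} + \frac{5v}{\sqrt{\tau}\,n} .
\]
Because $n \geq v \geq k\sqrt{\ell}/2$, we have
$z^2/(v\sqrt{n}) \leq z^2/v^{3/2} \leq 3k^{-1/4}$.
Therefore
\begin{equation} \label{eq:Y}
\E\|\bar{Y}\|^2 \leq \bigl(1 + O(k^{-1/4})\bigr)\frac{v}{n}
\qquad\text{and}\qquad
\E\|\bar{Y}^2\| = O(k^{-1/8})\,\frac{v}{n} .
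\end{equation}
For any square matrix $G$, let $F := [G|G^\t]$.
The identity $\|FF^\t\| = \|F^\t F\|$ gives the following inequality of
Kittaneh~\cite{Kit02}:
\[
\|GG^\t + G^\t G\|
= \biggl\| \begin{bmatrix} G^\t G & (G^2)^\t \\ G^2 & GG^\t \end{bmatrix} \biggr\|
\leq \|G\|^2 + \|G^2\| .
\]
Expanding $(G+G^\t)^2$ then shows that $\|G+G^\t\|^2 \leq \|G\|^2 + 3\|G^2\|$.
With $G = \bar{Y}$, the bounds~\eqref{eq:Y} yield
\[
\E\|\bar{Y} + \bar{Y}^\t\| \leq \bigl(1 + O(k^{-1/8})\bigr)\sqrt{v/n} .
\]

For $\bar{R}$, apply~\eqref{eq:bernstein} with $b = 2z$, $\sigma^2 = z\tau$, and
$d = 2k$.
This choice of $d$ is valid because $\tr(\E[R^2]) \leq 2z^2 \leq 2zk$.
Integrating the tail bound, and using $z \leq 2v/\sqrt{k}$ and $v \leq n$, we get
\[
\E\|\bar{R}\|
= O\biggl( \sqrt{\frac{z\tau\ln(2k)}{n}} + \frac{z\ln(2k)}{n} \biggr)
= O\Bigl( k^{-1/8}\sqrt{\ln(2k)} \Bigr)\sqrt{v/n} .
\]
The triangle inequality completes the proof.
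\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use Bousquet's inequality~\cite{Bou02}.
Let $S$ be the supremum of $n^{-1}\sum_j \phi(i_j)$ over a countable family of
functions $\phi$ with mean zero, $|\phi| \leq b$, and variance at most $\sigma^2$.
Then, with probability at least $1-e^{-t}$,
\[
S \leq \E[S] + \sqrt{\frac{2t(\sigma^2 + 2b\,\E[S])}{n}} + \frac{bt}{3n} .
\]
Take $\phi(i) := x^\t(a_ib_i^\t/p_i - AB^\t)y$, with $x$ and $y$ ranging over
countable dense sets of unit vectors, so that $S = \|\bar{X}\|$.
We may take $b = 2z$ by~\eqref{eq:basic}, and $\sigma^2 = z$ by
Lemma~\ref{lem:variance}.
Lemma~\ref{lem:mean} bounds $\E[S]$.
In particular $\E[S] = O(1)$, so $\sigma^2 + 2b\,\E[S] = O(z)$.
Setting $t := \ln(1/\delta)$ proves the theorem.
\end{proof}

\section{Lower bounds}

The first lower bound holds for nonnegative matrices with
$\|AB^\t\| = \|A\|\|B\|$, so it is not caused by cancellation in the product.

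\begin{theorem} \label{thm:lower}
Let $1 \leq \ell \leq k$ be integers.
\begin{enumerate}
\item[(i)]
There are entrywise nonnegative matrices $A \in \R^{\ell \times k\ell}$ and
$B \in \R^{k \times k\ell}$, each with orthonormal rows, such that
$\|AB^\t\| = 1$ and the following holds.
For all $\veps \in (0,1]$, $\eta \in (0,1)$, and $n \leq (1-\eta)v/\veps^2$,
\[
\Pr\bigl[ \|\wh{AB^\t} - AB^\t\| \leq \veps \bigr]
\leq \frac{6}{\eta^2\sqrt{k}} .
\]
\item[(ii)]
If $\ell \geq 2$, there are matrices $A$ and $B$ with $\ell$ and $k$ orthonormal
rows, respectively, such that for all $\veps \in (0,1/2]$ and
$n \geq 3z/\veps^2$,
\[
\Pr\bigl[ \|\wh{AB^\t} - AB^\t\| \geq \veps \bigr] \geq \exp(-27\veps^2 n/z) .
\]
\end{enumerate}
\end{theorem}

Together, the two parts show that~\eqref{eq:n} is optimal up to a constant factor
when $\ell \geq 2$, $\veps \leq 1/4$, $\delta \leq 1/2$, and $k$ exceeds an
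absolute constant.

\begin{proof}
(i)
Let $\beta \in \R^\ell$ be the unit vector proportional to
$e_1 + \mathbf{1}/\sqrt{\ell}$, where $\mathbf{1}$ is the all-ones vector and
$e_1,e_2,\dotsc$ are the coordinate vectors.
Then
\[
\beta_1^2 = \frac{1+\ell^{-1/2}}{2}
\qquad\text{and}\qquad \mathbf{1}^\t\beta = \sqrt{\ell}\,\beta_1 .
\]
Index the columns by $(g,h) \in [\ell] \times [k]$, and set
\[
a_{(g,h)} := e_g/\sqrt{k} , \qquad b_{(g,h)} := \beta_g e_h .
\]
Then $AA^\t = I$, $BB^\t = I$, and $AB^\t = \beta\mathbf{1}^\t/\sqrt{k}$ has norm
one.
Moreover, $Z = z\beta_1$.
Each index $(1,h)$ has probability $\pi := 1/(k\sqrt{\ell})$, and these indices
have total probability $q := \ell^{-1/2}$.
The first diagonal entry of $\E[X^2]$ is therefore $Z^2q = v$.

If $n < Z/2$, then some entry of $\wh{AB^\t}$ is at least $Z/n > 2$, so the error
always exceeds one.
We may thus assume $n \geq Z/2 \geq z/3$.

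Define $\xi_j \in \R^k$ to be $e_h - \pi\mathbf{1}$ if $i_j = (1,h)$ for some $h$,
and $-\pi\mathbf{1}$ otherwise.
The first row of the error is $(Z/n)\sum_j \xi_j^\t$, so
\[
\|\wh{AB^\t} - AB^\t\|^2 \geq \frac{v}{n}\,T ,
\qquad\text{where}\quad T := \frac1{nq}\Bigl\| \sum_{j=1}^n \xi_j \Bigr\|^2 .
\]
The $\xi_j$ are independent and have mean zero.
They satisfy $\|\xi_j\| \leq 1$, $\E\|\xi_j\|^2 = q(1-\pi)$, and
$\E[\xi_j\xi_j^\t] \preceq \pi I$.
Hence $\E[T] = 1-\pi$, and
\[
\var(T)
= \frac{n\var(\|\xi_1\|^2) + 2n(n-1)\|\E[\xi_1\xi_1^\t]\|_F^2}{n^2q^2}
\leq \frac1{nq} + \frac2k .
\]
It follows that $\E[(T-1)^2] \leq \sqrt{\ell}/n + 3/k \leq 6/\sqrt{k}$.
An error of at most $\veps$ forces $T \leq \veps^2n/v \leq 1-\eta$, so Markov's
inequality gives the claim.

(ii)
Take the matrices from part~(i) with parameters $\ell-1$ and $k-1$, and form the
direct sum of the $1 \times 1$ identity matrix with each of them.
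For the resulting pair, $\max\{2,z/3\} \leq Z \leq z$.
The top left entry of $AB^\t$ is one.
Its estimate is $ZN/n$, where $N$ is binomial with parameters $n$ and
$\rho := 1/Z$.
The reverse Chernoff bound of~\cite{KY15} states that
$\Pr[N \leq (1-\veps)\rho n] \geq \exp(-9\veps^2\rho n)$ whenever
$\veps,\rho \leq 1/2$ and $\veps^2\rho n \geq 3$.
These conditions hold here, and $\rho \leq 3/z$.
\end{proof}

In part~(i), the scheme samples entries of a rank-one matrix in proportion to
their size.
The role of unequal row sums in such entrywise sampling was studied
in~\cite{AKL13}.

The next theorem shows that changing the estimator does not help if the advance
information about the columns stays the same.

\begin{theorem} \label{thm:any}
Let $2 \leq \ell \leq k$ and $\veps \in (0,1/6]$.
Consider a randomized algorithm that is given the numbers $\|a_i\|\|b_i\|$ for
$i \in [m]$, adaptively reads at most $n$ pairs $(a_i,b_i)$, and outputs a matrix.
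Suppose that on every input with $k_A \leq \ell$ and $k_B \leq k$, its output is
within $\veps\|A\|\|B\|$ of $AB^\t$ in spectral norm with probability at least
$2/3$.
Then $n = \Omega(k\sqrt{\ell}/\veps^2)$.
\end{theorem}
\begin{proof}
Put
\[
s := \lfloor\sqrt{\ell-1}\rfloor , \qquad
N := \Bigl\lfloor \frac{k-1}{32\veps^2 s} \Bigr\rfloor \geq 1 , \qquad
\lambda := \frac{4\veps}{\sqrt{sN}} , \qquad m' := sN(1+s) .
\]
Partition $[m']$ uniformly at random into a group of size $sN$, labeled $0$, and
$s^2$ groups of size $N$, labeled $1,\dotsc,s^2$.
If $i$ is in group $g$, and that group has size $m_g$, set
\[
a_i := e_g/\sqrt{m_g} , \qquad b_i := \sigma_i\lambda\sqrt{m_g}\,e_i ,
\]
where the $\sigma_i$ are independent uniform signs.
Append one fixed pair of columns $(0,e_{m'+1})$.
Then $A$ has $1+s^2 \leq \ell$ orthonormal rows.
The columns of $B$ are orthogonal, $\|B\| = 1$, and
$\|B\|_F^2 = 1 + 32\veps^2sN \leq k$.
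Every $i \in [m']$ has $\|a_i\|\|b_i\| = \lambda$, so these numbers reveal nothing
about the partition or the signs.

Suppose $n \leq m'/20$, and fix the randomness of the algorithm.
We may assume that it reads $n$ distinct indices in $[m']$.
The group labels it sees form a uniform sample without replacement.
So the expected number of indices it reads from group $0$ is
$n/(1+s) \leq sN/20$.
With probability at least $9/10$, at least $sN/2$ indices in group $0$ remain
unread.

Condition on the partition and on the signs that were read.
This determines the output.
For each unread $i$ in group $0$, the $(0,i)$ entry of $AB^\t$ is
$\sigma_i\lambda$, and at least one of the two values of $\sigma_i$ makes the
error in this entry at least $\lambda$.
With probability at least $1/2$, at least half of these signs take such a value.
Row $0$ of the error then has norm at least $\lambda\sqrt{sN/4} = 2\veps$.
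The algorithm thus fails with probability at least $9/20$, a contradiction.
Hence $n > m'/20 = \Omega(k\sqrt{\ell}/\veps^2)$.
\end{proof}

\section{The best rotation}

For an orthogonal matrix $\Theta \in \R^{m \times m}$, we can apply product-norm
sampling to $\tl{A} := A\Theta$ and $\tl{B} := B\Theta$, which have the same
product and stable ranks as $A$ and $B$.
Let $Z_\Theta$ and $X_\Theta$ be the corresponding versions of $Z$ and $X$, and
let $\|\cdot\|_*$ be the nuclear norm.

\begin{theorem} \label{thm:rotation}
Let $C := AB^\t \neq 0$.
Then
\[
\min_\Theta \|\E[X_\Theta^2]\| = \|C\|_*\|C\| .
\]
There is a minimizer $\Theta$ for which, for all $s \geq \|C\|$,
$\nu \geq \|C\|_*/s$, and $t>0$,
\[
\Pr\biggl[ \|\wh{\tl{A}\tl{B}^\t} - C\| >
s\biggl( \sqrt{\frac{2\nu t}{n}} + \frac{2\nu t}{3n} \biggr) \biggr]
\leq 4\nu \cdot \frac{t}{e^t-t-1} .
\]
\end{theorem}

The choice $s = \|A\|\|B\|$ and $\nu = z$ recovers the sample size
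$O(z\log(2z/\delta)/\veps^2)$ claimed in~\cite{HKZ12a}.
The rotation in the proof is the measurement of Fuchs and Caves~\cite{FC95} that
attains the quantum fidelity, applied to $A^\t A$ and $B^\t B$.
The nuclear norm also appears when one optimizes over invertible changes of basis
in quantized matrix multiplication~\cite{SMV26}.
We do not claim that this rotation can be found faster than the product itself.

\begin{proof}
For every $\Theta$, the triangle inequality gives $Z_\Theta \geq \|C\|_*$.
Define $r_i$, $W_A$, and $W_B$ as in~\eqref{eq:second}, using the rotated columns
with $\tl{a}_i\tl{b}_i^\t \neq 0$.
Since $C = \sum_i (r_i^{1/2}\tl{a}_i)(r_i^{-1/2}\tl{b}_i)^\t$, we have
$\|C\|^2 \leq \|W_A\|\|W_B\|$.
Thus $\|\E[X_\Theta^2]\| \geq \|C\|_*\|C\|$.

We now recall the argument of~\cite{FC95}.
For $\eta > 0$, let
\[
P := A^\t A + \eta I , \qquad Q := B^\t B + \eta I , \qquad
G := P^{-1/2}(P^{1/2}QP^{1/2})^{1/2}P^{-1/2} ,
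\]
so that $GPG = Q$.
Let the columns $\theta_i$ of $\Theta$ be orthonormal eigenvectors of $G$, with
eigenvalues $\lambda_i > 0$.
Then $\theta_i^\t Q\theta_i = \lambda_i^2\,\theta_i^\t P\theta_i$, and so
\[
Z_\Theta \leq \sum_i \sqrt{\theta_i^\t P\theta_i \cdot \theta_i^\t Q\theta_i}
= \tr(GP) = \tr\bigl( (P^{1/2}QP^{1/2})^{1/2} \bigr) .
\]
The right-hand side tends to $\|C\|_*$ as $\eta \to 0$, because $A^\t AB^\t B$ and
$CC^\t$ have the same nonzero eigenvalues.
By compactness, some orthogonal $\Theta$ has $Z_\Theta = \|C\|_*$.

Fix such a $\Theta$.
Let $C = U\Sigma V^\t$ be a thin singular value decomposition, and let
$J := UV^\t$.
Then
\[
\sum_i \tl{a}_i^\t J\tl{b}_i = \tr(JC^\t) = \|C\|_*
= \sum_i \|\tl{a}_i\|\|\tl{b}_i\| .
\]
Since $\|J\|=1$, equality holds term by term.
This forces $J\tl{b}_i = r_i\tl{a}_i$ and $J^\t\tl{a}_i = r_i^{-1}\tl{b}_i$
whenever $\tl{a}_i\tl{b}_i^\t \neq 0$.
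Therefore $W_A = CJ^\t = U\Sigma U^\t$ and $W_B = C^\t J = V\Sigma V^\t$, which
gives $\|\E[X_\Theta^2]\| = \|C\|_*\|C\|$.
The tail bound is~\eqref{eq:bernstein} with $b = 2\nu s$, $\sigma^2 = \nu s^2$,
and $d = 2\nu$.
\end{proof}

\subsection*{References}
{\def\section*#1{}
\begin{thebibliography}{SMV$^+$26}

\bibitem[AKL13]{AKL13}
D.~Achlioptas, Z.~Karnin, and E.~Liberty.
Near-optimal entrywise sampling for data matrices.
In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem[Bou02]{Bou02}
O.~Bousquet.
A Bennett concentration inequality and its application to suprema of empirical
processes.
\emph{Comptes Rendus Math\'ematique}, 334(6):495--500, 2002.

\bibitem[CNW16]{CNW16}
M.~B. Cohen, J.~Nelson, and D.~P. Woodruff.
Optimal approximate matrix product in terms of stable rank.
In \emph{ICALP}, 2016. arXiv:1507.02268.

\bibitem[DKM06]{DKM06}
P.~Drineas, R.~Kannan, and M.~W. Mahoney.
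Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication.
\emph{SIAM Journal on Computing}, 36(1):132--157, 2006.

\bibitem[FC95]{FC95}
C.~A. Fuchs and C.~M. Caves.
Mathematical techniques for quantum communication theory.
\emph{Open Systems \& Information Dynamics}, 3:345--356, 1995.

\bibitem[HKZ12a]{HKZ12a}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Tail inequalities for sums of random matrices that depend on the intrinsic
dimension.
\emph{Electronic Communications in Probability}, 17(14):1--13, 2012.
arXiv:1104.1672.

\bibitem[HKZ12b]{HKZ12b}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Analysis of a randomized approximation scheme for matrix multiplication.
arXiv:1211.5414, 2012.

\bibitem[Hsu14]{Hsu14}
D.~Hsu.
Weighted sampling of outer products.
arXiv:1410.4429, 2014.

\bibitem[Kit02]{Kit02}
F.~Kittaneh.
Commutator inequalities associated with the polar decomposition.
\emph{Proceedings of the American Mathematical Society}, 130:1279--1283, 2002.

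\bibitem[KY15]{KY15}
P.~Klein and N.~E. Young.
On the number of iterations for Dantzig--Wolfe optimization and packing-covering
approximation algorithms.
\emph{SIAM Journal on Computing}, 44(4):1154--1172, 2015.

\bibitem[MZ11]{MZ11}
A.~Magen and A.~Zouzias.
Low rank matrix-valued Chernoff bounds and approximate matrix multiplication.
In \emph{SODA}, 2011. arXiv:1005.2724.

\bibitem[Sar06]{Sar06}
T.~Sarl\'os.
Improved approximation algorithms for large matrices via random projections.
In \emph{FOCS}, 2006.

\bibitem[SMV$^+$26]{SMV26}
P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, and S.~Seal.
A nuclear-norm lower bound for dithered scalar quantization of matrix products.
arXiv:2609.05641, 2026.

\end{thebibliography}}

\end{document}
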